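# A Complexity Trichotomy for Heterogeneous Routing Games with Increasing Affine Costs and Finitely Many Road Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of finding a Nash (Wardrop) equilibrium of a heterogeneous routing game with affine costs. The slope matrix of each edge is a nonnegative multiple of a member of a fixed finite catalogue of nonnegative rational matrices with positive diagonals. The network, demands, multiples, and constant terms are part of the input. For any number of types and every such catalogue, finding an $\varepsilon$-equilibrium, with $\varepsilon$ written in binary, is solvable in polynomial time, CLS-complete, or PPAD-complete. When all types affect one another, directly or indirectly, the first case occurs if some rescaling of the types' costs makes all the matrices positive semidefinite. Failing that, the second occurs if some rescaling makes them all symmetric, which yields a potential function. Otherwise the third occurs. The lower bounds hold on acyclic networks with two source–destination pairs. We apply the classification to the platooning model and the tolls of Farokhi, Krichene, Bayen, and Johansson. In particular, affine type-independent tolls that create an exact potential can turn a polynomial-time problem into a CLS-complete one.

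## 1 Introduction

### 1.1 Motivation

Farokhi, Krichene, Bayen, and Johansson [1] studied routing games in which the cost of an edge depends on the type of the vehicle and on the flow of every type. For two types, they gave a symmetry condition under which an equilibrium can be found by minimizing a potential function. They also designed tolls that enforce this condition. Their motive was computational, since drivers can hardly be expected to reach an equilibrium that is intractable to compute.

The resulting optimization problem is tractable when the potential is convex, and [1] claims no more. This leaves three questions. How far does tractability extend beyond convex potentials? What does a nonconvex potential provide? Do the tolls make equilibria easier to find? We answer them for the affine costs of [1, Section 6], assuming that each type congests itself and that roads come in finitely many classes.

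### 1.2 Related Work

With one type, equilibria minimize a convex function [2]. Dafermos [3] extended the optimization formulation to several types under a symmetry condition. Engelson and Lindberg [4] observed that this condition depends on the unit in which each type measures its cost. Without symmetry, equilibria solve a variational inequality, for which monotonicity is the standard algorithmic hypothesis [5].

For type-specific affine functions of the total edge flow, Meunier and Pradeau [6] gave a polynomial-time algorithm when the numbers of user classes and vertices are both fixed. Klimm and Warode [7] proved that the unrestricted problem is PPAD-complete. This is the closest earlier lower bound, but it does not classify cost structures or cover games with a potential. Anagnostides, Panageas, and Yan [8] recently proved CLS-completeness for mixed equilibria of network congestion games with finitely many players. The nonatomic counterpart of their model has one type and is a convex program.

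Our reductions start from theorems of Fearnley, Goldberg, Hollender, and Savani [9] and of Rubinstein [10]. Classifying problems by a fixed set of building blocks goes back to Schaefer [11]. We also adapt three classical ideas: the separation argument for diagonal Lyapunov stability [12], Kolmogorov's cycle criterion [13], and Itai's use of two commodities to impose linear equations on flows [14].

### 1.3 Contributions of the Article

Theorem 4.11 determines the complexity of the equilibrium problem for every finite catalogue of nonnegative rational slope matrices with positive diagonals, with the constant terms unrestricted apart from nonnegativity. Within this model, it shows that the known routes to efficient algorithms cannot be extended.

Split the types into groups that affect one another. Unless CLS has polynomial-time algorithms, running time polynomial in $\log(1/\varepsilon)$ is possible exactly when each group is monotone after rescaling. Unless PPAD has polynomial-time algorithms, running time polynomial in $1/\varepsilon$ and the magnitude of the data is possible exactly when each group is monotone or symmetric after rescaling.

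For two types with symmetric slopes, the convexity hypothesis of [1, Corollary 4.6] is therefore sharp: a single indefinite road class makes the problem CLS-complete. In the linearized platooning model of [1], with positive slopes and free constant terms, every positive platooning benefit causes CLS-hardness. Affine type-independent tolls that create an exact potential, and keep the slopes within our model, do not remove this hardness.

### 1.4 Article Organization

Section 2 describes the model. Section 3 proves the upper bounds. Section 4 proves the lower bounds and the classification. Section 5 treats tolls, Section 6 gives a numerical example, and Section 7 concludes.

## 2 A Heterogeneous Routing Game with Affine Costs

### 2.1 Notation

We write $\mathbf 1$ for the all-ones vector, $e_i$ for a unit vector, $x\circ y$ for the entrywise product, and $[x]_+=\max\{x,0\}$. The norm $\|\cdot\|$ is the maximum norm or its induced matrix norm. A matrix $M$, symmetric or not, is *positive semidefinite* if $z^\top Mz\ge0$ for all $z$.

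A *P-matrix* is a square matrix whose principal minors are all positive. By [15], $M$ is a P-matrix if and only if $\max_i z_i(Mz)_i>0$ for every $z\ne0$.

We use the standard search classes PPAD, PLS, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [16].

### 2.2 Problem Formulation

Fix a set of types $\Theta=\{1,\dots,N\}$ and a *catalogue* $\mathcal A$ of $N\times N$ matrices, called *road classes*. The following assumption holds throughout.

**Assumption 2.1.** *The catalogue is finite and nonempty. Its matrices have nonnegative rational entries and positive diagonals.*

A game consists of a directed graph, commodities $(s_k,t_k)$, and demands $F_k^\theta\ge0$. Commodity $k$ may use the set $\mathcal P_k$ of all simple paths from $s_k$ to $t_k$, which we assume is nonempty. A feasible flow $f$ splits each $F_k^\theta$ into path flows $f_p^\theta\ge0$. Let $\phi_e\in\mathbb R^N$ list the resulting flows of the types on edge $e$.

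Each edge has a class $A_e\in\mathcal A$, a length $L_e\ge0$, and constant terms $\beta_e\in\mathbb R_{\ge0}^N$. Its cost for type $\theta$ is

$$\ell_e^\theta(\phi_e)=L_e(A_e\phi_e)_\theta+\beta_e^\theta .$$

The path cost $\ell_p^\theta(f)$ is the sum of these edge costs. All data are rational, and $U\ge1$ bounds the demands, lengths, and constant terms.

**Definition 2.1 (Approximate Nash Equilibrium).** A feasible flow is an *$\varepsilon$-equilibrium* if

$$\sum_{\theta,k}\sum_{p\in\mathcal P_k}f_p^\theta\Big(\ell_p^\theta(f)-\min_{p'\in\mathcal P_k}\ell_{p'}^\theta(f)\Big)\le\varepsilon .$$

The problem $\mathrm{NASH}(\mathcal A)$ asks for such a flow, given a game and a rational $\varepsilon>0$ in binary.

The Nash equilibria of [1] are the $0$-equilibria, so our lower bounds apply to them as well.

**Definition 2.2 (Groups).** Draw an arc from $\theta$ to $\theta'\ne\theta$ if $A_{\theta\theta'}>0$ for some $A\in\mathcal A$. A *group* is a strongly connected component $T$ of this digraph. Let $A_T$ be the principal submatrix of $A$ on $T$. The group is

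- *monotone* if some vector $w>0$ makes $\operatorname{diag}(w)A_T$ positive semidefinite for all $A\in\mathcal A$;
- *symmetrizable* if some vector $w>0$ makes $\operatorname{diag}(w)A_T$ symmetric for all $A\in\mathcal A$.

**Remark 2.1.** For two types, the condition in [1, Theorem 4.4] holds on every network built from $\mathcal A$ exactly when all classes are symmetric. Symmetrizability is the same condition after a change of units. A group of two types is symmetrizable if and only if $A_{12}=tA_{21}$ for a common $t>0$. It is monotone if and only if a common $t>0$ satisfies

$$(A_{12}+tA_{21})^2\le4tA_{11}A_{22}\qquad\text{for all }A\in\mathcal A.$$

The left side is at least $4tA_{12}A_{21}$. Hence, if $N=2$ and some class has negative determinant, the two types form a group that is not monotone.

### 2.3 Example: Routing Game with Platooning Incentives

Let type 1 be cars and type 2 be trucks. Per unit length, the linearized costs of [1, Section 2.3] have the slope matrix

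$$A=\begin{bmatrix}\xi&\xi\\ \xi-\mu&\xi-\mu-\nu\end{bmatrix}.\tag{1}$$

Here $\xi$ is the slope of the latency, $\mu\ge0$ measures the fuel that trucks save when traffic slows, and $\nu\ge0$ measures the benefit of platooning. We take these parameters rational, with $\xi>\mu+\nu$, and treat the constant terms as free.

## 3 Finding a Nash Equilibrium

The upper bounds combine standard methods.

**Lemma 3.1.** *The problem $\mathrm{NASH}(\mathcal A)$ belongs to PPAD. If every group is monotone or symmetrizable, it belongs to CLS and can be solved in time polynomial in the input length, $U$, and $1/\varepsilon$. If every group is monotone, it can be solved in polynomial time.*

**Proof:** Let $X$ be the polytope of edge flows $x=(x_e^{\theta,k})$ in which $x^{\theta,k}$ sends $F_k^\theta$ units from $s_k$ to $t_k$ and has entries in $[0,F_k^\theta]$. Let $\Phi(x)\ge0$ be the corresponding vector of edge costs. Call $x\in X$ a *$\delta$-solution* if

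$$\max_{x'\in X}\Phi(x)^\top(x-x')\le\delta.\tag{2}$$

Decompose a $\delta$-solution into a path flow and a circulation, and let $c_e^\theta$ be the circulating flow of type $\theta$ on $e$. Taking $x'$ to be the path flow gives $L_e(A_e)_{\theta\theta}(c_e^\theta)^2\le\delta$. Deleting the circulation therefore changes each edge cost by $O(\sqrt{U\delta})$. At the old costs, the path flow still has excess cost at most $\delta$. It thus suffices to solve (2) with $1/\delta$ polynomial in the size of the game, $U$, and $1/\varepsilon$.

Let $\Pi$ be the Euclidean projection onto $X$. The map $x\mapsto\hat x=\Pi(x-\Phi(x))$ is Lipschitz and computable in polynomial time [17]. Finding an approximate fixed point of such a map is in PPAD [18, Proposition 2.2]. The projection inequality gives

$$\Phi(x)^\top(\hat x-x')\le(x-\hat x)^\top(\hat x-x')\qquad\text{for all }x'\in X.$$

Hence $\hat x$ satisfies (2) when $\|x-\hat x\|$ is small enough. This proves membership in PPAD.

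Now order the groups so that the costs of each depend only on its own flows and those of earlier groups. The left side of (2) is a sum of nonnegative contributions, one per type. At the price of a constant factor in $\delta$, we may therefore treat the groups in turn and multiply each type's costs by a fixed positive weight. From here on, $X$ and $\Phi(x)=Mx+q$ refer to one weighted group.

Suppose that the group is monotone with rational weights, so that $M$ is positive semidefinite. Write $X=\{x:Bx\ge b\}$, and minimize $x^\top(Mx+q)-b^\top\pi$ subject to $x\in X$, $B^\top\pi=Mx+q$, and $\pi\ge0$. By linear programming duality, this minimizes the left side of (2). The minimum is zero by Brouwer's theorem applied to the map above. The program is convex and quadratic, so it is solvable in polynomial time [17].

If rational weights do not exist, real algebraic weights do, because the admissible weights form a semialgebraic set defined over $\mathbb Q$. Fix such weights and replace each $A_T$ by $A_T+\eta I$. Rational weights within a sufficiently small constant multiple of $\eta$ then work, and they can be computed in time polynomial in $\log(1/\eta)$. The change in (2) is at most $\eta$ times a polynomial in the size of the game and $U$, so a suitable $\eta$ has polynomially many bits.

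Suppose instead that the group is symmetrizable. The weights solve rational linear equations and can be taken rational. Then $\Phi$ is the gradient of $V(x)=\frac12x^\top Mx+q^\top x$. Finding an approximate fixed point of a projected gradient step on a polytope is in CLS [16]. Since CLS is closed under polynomial-time Turing reductions [16, 19], solving the groups in turn stays in CLS.

Finally, let $\delta\le1$, and let $D\ge1$ bound $|(x-x')^\top M(x-x')|$ on $X\times X$. If (2) fails, move the fraction $\delta/D$ of the way to a maximizing vertex $x'$. This Frank–Wolfe step lowers $V$ by at least $\delta^2/(2D)$. The number of steps and the bit lengths of the iterates are polynomial in the input length, $U$, and $1/\delta$. $\square$

## 4 Lower Bounds

We simulate affine equilibrium problems on a box. Failure of monotonicity will let us simulate every symmetric matrix. If symmetrizability fails as well, we will simulate every matrix.

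### 4.1 Equilibrium Problems on a Box

For $g\in\mathbb R$ and $z\in[-1,1]$, define the *regret*

$$r(g,z)=\max_{t\in[-1,1]}g\,(z-t)=(1+z)[g]_++(1-z)[-g]_+ .$$

It is nonnegative and $2$-Lipschitz in $g$.

**Definition 4.1.** An instance of $\mathrm{BOX}$ consists of a rational affine map $g(z)=Mz+q$ and a rational $\varepsilon>0$. The task is to find $z\in[-1,1]^n$ with $\sum_i r(g_i(z),z_i)\le\varepsilon$. We call $g_i$ the *incentive* of variable $i$.

**Theorem 4.2 ([9, 10]).**

*(a) The following problem is CLS-complete. Given a rational quadratic polynomial $V$ and $\varepsilon>0$ in binary, find $z\in[-1,1]^n$ such that $\partial_iV(z)\le\varepsilon$ whenever $z_i>-1$, and $\partial_iV(z)\ge-\varepsilon$ whenever $z_i<1$.*

*(b) For some constant $\varepsilon>0$, it is PPAD-complete to find an $\varepsilon$-approximate Nash equilibrium of a polymatrix game of degree three, with two actions per player and payoffs in $[0,1]$.*

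Part (a) is stated in [9] on $[0,1]^n$, which is equivalent by an affine change of variables.

**Corollary 4.3.** *The problem $\mathrm{BOX}$ is CLS-hard for symmetric $M$. For general $M$, it is PPAD-hard even with bounded coefficients and constant $\varepsilon$.*

**Proof:** Take $g=\nabla V$ and a point with total regret at most $\delta^2<1$. Round every coordinate within $\delta$ of an endpoint to that endpoint. The result satisfies (a) with accuracy $(1+\|M\|)\delta$. For (b), let player $i$ mix with probabilities $(1\pm z_i)/2$, and let $g_i$ be the expected payoff of the second action minus that of the first. Then $g$ is affine, and the player can gain at most $r(g_i,z_i)/2$ by deviating. $\square$

We call a polynomial-time reduction *bounded* if the dimensions, numerical magnitudes, and inverse accuracy of its output are polynomial in those of its input. All the reductions below are bounded. The basic tool forces several variables to move together.

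**Definition 4.4 (Coupler).** A rational square matrix $C$ is a *coupler*, with weights $u>0$ and constant $\kappa>0$, if $C\mathbf1=0$, $u^\top C=0$, and

$$\max_a d_a(Cd)_a\ge\kappa\|d\|^2\qquad\text{whenever }d_1=0.$$

The $1\times1$ zero matrix is a coupler. So is the Laplacian of an $m$-cycle, with $u=\mathbf1$ and $\kappa=1/m^2$, because $d^\top Cd=\sum_a(d_a-d_{a+1})^2\ge\|d\|^2/m$ when $d_1=0$.

**Lemma 4.5.** *In a $\mathrm{BOX}$ instance, replace each variable $z_i$ by a vector of variables $y^i$ with incentives*

$$KC_iy^i+h^i(y).$$

*Here $C_i$ is a coupler with weights $u^i$ and constant at least $\kappa$, and $h$ is affine and independent of $K$. Suppose that $(u^i)^\top h^i(y)=g_i(z)$ whenever $y^j=z_j\mathbf1$ for all $j$. Let $H\ge1$ bound $\|h\|$ on the box. If $y$ has total regret at most $\varepsilon'\le1$, then the point $z_i=y_1^i$ has total regret at most*

$$\Big(4\varepsilon'+6H\sqrt{3H/(\kappa K)}\Big)\sum_i\mathbf1^\top u^i$$

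*in the original instance.*

**Proof:** See Appendix A. $\square$

### 4.2 Realizing a Box Problem on a Network

**Definition 4.6 (Realizable Matrix).** Assign a type to each of $n$ variables. A *term* is a matrix $L\Lambda^\top A\Lambda$, where $L\ge0$ is rational, $A\in\mathcal A$, and $\Lambda$ is an integer $N\times n$ matrix whose row $\theta$ is supported on the variables of type $\theta$. A matrix is *realizable* if it is given as a sum of terms, with the entries of each $\Lambda$ written in unary.

Realizability is preserved by sums, nonnegative rational multiples, principal submatrices, and the map $M\mapsto DMD$ for integer diagonal $D$. Because $A_{\theta\theta}>0$, the matrix $\lambda\lambda^\top$ is realizable whenever the integer vector $\lambda$ is supported on a single type. In particular, nonnegative rational diagonal matrices are realizable.

**Lemma 4.7.** *There is a bounded reduction from $\mathrm{BOX}$ with realizable matrices to $\mathrm{NASH}(\mathcal A)$ on acyclic networks with two commodities and paths of at most five edges.*

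**Proof:** *Copies.* Regard an entry $\pm m$ in column $i$ of a matrix $\Lambda$ as $m$ occurrences of variable $i$, each with that sign. Replace each variable by a cycle of copies of the same type. Let the cycle have even length, at least four, and be long enough to assign every occurrence its own odd-numbered copy. Substitute these copies in the terms, and give the offset $q_i$ to the first copy. This defines incentives $h_j$ that sum to $g_i$ over the cycle of variable $i$ when all copies of each variable agree. By Lemma 4.5, it suffices to solve the instance with incentives

$$K(2y_j-y_{j-1}-y_{j+1})+h_j(y)\tag{3}$$

for polynomially large $K$ and inverse accuracy.

*The network.* Fix $A^\circ\in\mathcal A$. Odd copies belong to commodity 1 and even copies to commodity 2. Each copy adds two units of its own type to the demand of its commodity. Create the following edges.

- For each copy $j$, a *feeder* runs from the source of its commodity to a new vertex $v_j$. It has class $A^\circ$ and length $K'$. Its constant term is zero for the type of $j$ and $K''$ for every other type.
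- For consecutive copies $j,j+1$ of type $\theta$, a *link* joins two new vertices. It has class $A^\circ$ and length $K/A^\circ_{\theta\theta}$.
- For each term $L\Lambda^\top A\Lambda$, an edge of class $A$ and length $L$ runs from a new vertex to $t_1$.

Join these edges by connectors of length zero so that each copy $j$ has two routes. Both start with its feeder. The plus route then takes link $(j,j+1)$, and the minus route takes link $(j-1,j)$. If $j$ represents an occurrence in a term, the route with the sign of that occurrence ends with the edge of the term. Every other route goes directly from its link to the destination of its commodity.

Each link has one entrance reachable from $s_1$ and one reachable from $s_2$. It has one exit leading only to $t_1$ and one leading only to $t_2$. Thus the routes just described are all the paths of the two commodities. The network is acyclic, and its paths have at most five edges.

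Call a flow *ideal* if the routes of each copy $j$ carry $1\pm y_j$ units of its type and nothing else. Link $(j,j+1)$ then has load $2+y_j-y_{j+1}$. The load vector of a term edge is a constant plus $\Lambda y$, with $\Lambda$ rewritten in the copies. Hence the cost of the plus route minus the cost of the minus route equals (3) up to a constant. A nonnegative constant term on one of the two connectors leaving $v_j$ makes them equal.

*Accuracy.* Let $G$ bound the cost of any route, excluding its feeder, over all types and feasible flows. Let $F$ be the total demand and $\alpha$ the largest entry of $A^\circ$. These numbers do not depend on $K'$ or $K''$. Set $K''=G+K'\alpha F+1$, and let $f$ be an $\varepsilon'$-equilibrium with $\varepsilon'\le\min\{1,1/(K'\alpha)\}$.

A vehicle on a feeder meant for another type pays at least $1$ more than necessary, so such flow totals at most $\varepsilon'$. Let $S_j$ be the flow of the intended type $\theta$ on feeder $j$. The cost of that feeder for type $\theta$ lies between $K'A^\circ_{\theta\theta}S_j$ and $K'A^\circ_{\theta\theta}S_j+1$.

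Among the copies of one type and one commodity, the average of $S_j$ lies in $[2-\varepsilon',2]$. The copy with the largest $S_j$ therefore has a route carrying at least $1/2$. The cost of this route is within $2\varepsilon'$ of the minimum, and so

$$K'A^\circ_{\theta\theta}\big(\max_jS_j-\min_jS_j\big)\le G+3.$$

Thus every $S_j$ is within $\eta=\varepsilon'+(G+3)/(K'\min_\theta A^\circ_{\theta\theta})$ of $2$. Choose the parameters so that $\eta<1$. Let $f_j^\pm$ be the flows of the intended type on the routes of $j$, and put $y_j=(f_j^+-f_j^-)/S_j$. Every path flow of $f$ is within $\eta$ of the ideal flow for $y$.

Let $d_j(f)$ be the cost difference of the two routes of $j$ for its type. Since $f$ is an $\varepsilon'$-equilibrium,

$$\sum_j\big(f_j^+[d_j(f)]_++f_j^-[-d_j(f)]_+\big)\le\varepsilon'.$$

Feeder costs cancel in $d_j$, so the left side has a polynomially bounded Lipschitz constant that does not depend on $K'$ or $K''$. At the ideal flow, it equals the total regret of $y$ for (3). Polynomially large $K'$ and $1/\varepsilon'$ therefore give the required accuracy. $\square$

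### 4.3 Groups That Are Not Monotone

**Lemma 4.8.** *Let $T$ be a group that is not monotone. There exist a coupler $C$, on variables with distinct types in $T$, and a rational $\gamma>0$ such that $C-\gamma e_1e_1^\top$ is realizable.*

**Proof:** Consider the convex cone generated by the vectors $z\circ A_Tz$, for $z\in\mathbb R^T$ and $A\in\mathcal A$. Suppose that it misses the open negative orthant. Separation gives a nonzero $w\ge0$ with

$$z^\top\operatorname{diag}(w)A_Tz\ge0\qquad\text{for all }z\text{ and }A.$$

If $w_\theta>0$, $w_{\theta'}=0$, and $A_{\theta\theta'}>0$, then $z=e_\theta-te_{\theta'}$ violates this inequality for large $t$. Strong connectivity therefore forces $w>0$, so $T$ is monotone, a contradiction.

Hence some finite sum $\sum_mz^m\circ A_T^mz^m$ is negative in every coordinate. After perturbing and scaling, the vectors $z^m$ are integral. Take one variable of each type in $T$ and set

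$$Q=\sum_m\operatorname{diag}(z^m)A_T^m\operatorname{diag}(z^m)+\delta I.$$

Choose a small rational $\delta>0$ such that $Q\mathbf1<0$ and no principal minor of $Q$ vanishes. The matrix $Q$ is realizable and has a positive diagonal. It is not a P-matrix, because $Q\mathbf1<0$.

Let $R$ be a smallest principal submatrix of $Q$ with negative determinant. It has order at least two, and its proper principal minors are positive. Increasing its first diagonal entry keeps these minors positive and increases the determinant linearly. Thus $R'=R+\gamma'e_1e_1^\top$ is singular for some rational $\gamma'>0$.

The adjugate of $R'$ has rank one and a positive diagonal. Write it as $v\tilde u^\top$ with $v$ integral. Then $R'v=0$, $\tilde u^\top R'=0$, and $v_a\tilde u_a>0$ for all $a$. Put

$$C=\operatorname{diag}(v)R'\operatorname{diag}(v),\qquad u_a=\tilde u_a/v_a>0,\qquad\gamma=\gamma'v_1^2.$$

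We have $C\mathbf1=0$ and $u^\top C=0$. Deleting the first row and column of $C$ leaves a P-matrix, so compactness gives the constant $\kappa$ of Definition 4.4. Finally, $C-\gamma e_1e_1^\top=\operatorname{diag}(v)R\operatorname{diag}(v)$ is realizable. $\square$

Fix this coupler, normalize its weights so that $u_1=1$, and let $\theta^*$ be the type of its first variable. These objects depend only on the catalogue.

**Lemma 4.9.** *Let $T$ be a group that is not monotone. Consider $\mathrm{BOX}$ instances whose matrix is a realizable matrix plus a rational symmetric matrix $S$ supported on variables of type $\theta^*$. These instances have a bounded reduction to instances with realizable matrices.*

**Proof:** The matrix $S$ differs by a diagonal matrix from the realizable matrix

$$\sum_{i<j}|S_{ij}|\,\big(e_i+\operatorname{sgn}(S_{ij})e_j\big)\big(e_i+\operatorname{sgn}(S_{ij})e_j\big)^\top.$$

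The matrix of the instance is therefore $M'-\operatorname{diag}(t)$, where $M'$ is realizable and $t\ge0$ is supported on type $\theta^*$.

Apply Lemma 4.5, using $C$ for the variables of type $\theta^*$ and the $1\times1$ coupler for the others. Let $h_1^i$ be $g_i$ evaluated at the first coordinates of the vectors $y^j$, and let all other entries of $h^i$ be zero. The new matrix consists of $M'$ on the first coordinates, plus the blocks

$$KC-t_ie_1e_1^\top=K(C-\gamma e_1e_1^\top)+(K\gamma-t_i)e_1e_1^\top.$$

These blocks are realizable once $K\ge\max_it_i/\gamma$. $\square$

**Lemma 4.10.** *If some group $T$ is neither monotone nor symmetrizable, then $\mathrm{BOX}$ has a bounded reduction to its restriction to realizable matrices.*

**Proof:** Consider walks $\theta^*=\theta_0,\theta_1,\dots,\theta_m$ in $T$, with consecutive types distinct and a class $A^j$ attached to step $j$. Define

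$$P=\prod_jA^j_{\theta_{j-1}\theta_j},\qquad P'=\prod_jA^j_{\theta_j\theta_{j-1}}.$$

We claim that $P\ne P'$ for some closed walk. Suppose not, and call a step positive if its factor in $P$ is positive. By strong connectivity, each positive step lies on a closed walk of positive steps through $\theta^*$. Its factor in $P'$ is then positive too. Define $w_\theta=P/P'$ along any positive walk from $\theta^*$ to $\theta$. Appending a fixed positive return walk shows that $w_\theta$ does not depend on this choice. Extending a walk by one step gives $w_\theta A_{\theta\theta'}=w_{\theta'}A_{\theta'\theta}$ whenever either entry is positive. Thus $T$ is symmetrizable, a contradiction.

Fix a closed walk with $P\ne P'$. Take variables $x_0,\dots,x_m$ of types $\theta_0,\dots,\theta_m$. For each step $j$, add the term of class $A^j$ and length one in which $x_{j-1}$ and $x_j$ each occur once, positively. The sum is tridiagonal. Its superdiagonal lists the factors of $P$, and its subdiagonal lists those of $P'$. Increase the diagonal entries of the interior variables $x_1,\dots,x_{m-1}$ until each is at least twice the sum of the other entries in its row. Call the resulting realizable matrix a *relay*.

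The interior block $W$ of the relay is invertible. Let $E$ be the $2\times2$ Schur complement on $(x_0,x_m)$. The cofactor formula for the corner entries of $W^{-1}$ gives

$$E_{12}=(-1)^{m-1}\frac{P}{\det W},\qquad E_{21}=(-1)^{m-1}\frac{P'}{\det W}.$$

In particular, $E_{12}\ne E_{21}$.

Now take any instance $g(z)=Mz+q$, and give all its variables type $\theta^*$. Between each pair $z_i,z_j$, insert a relay with fresh interior variables and zero interior offsets. Multiply it by $|M_{ij}-M_{ji}|/|E_{12}-E_{21}|$, and orient it so that its Schur complement has the same antisymmetric part as $M$ on this pair. Subtracting all these Schur complements from $M$ leaves a symmetric matrix $S$. The instance formed by the relays, $S$, and $q$ is covered by Lemma 4.9.

Consider a point with total regret at most $\varepsilon'$ in this instance. By diagonal dominance, an interior variable with positive incentive is at least $-1/2$, and one with negative incentive is at most $1/2$. Its regret is therefore at least half the absolute value of its incentive. Hence the interior incentives have absolute sum at most $2\varepsilon'$.

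By the Schur complement identity, the incentives of the original variables equal $Mz+q$ plus a linear function of the interior incentives of each relay. The coefficients of this function are constants of the unscaled relay. Thus $z$ has total regret $O(\varepsilon')$ in the original instance. $\square$

We can now state the main result.

**Theorem 4.11.** *Let $\mathcal A$ satisfy Assumption 2.1, with any number of types.*

*(i) If every group is monotone, then $\mathrm{NASH}(\mathcal A)$ is solvable in polynomial time.*

*(ii) If some group is not monotone, but every such group is symmetrizable, then $\mathrm{NASH}(\mathcal A)$ is CLS-complete. It is solvable in time polynomial in the input length, $U$, and $1/\varepsilon$.*

*(iii) If some group is neither monotone nor symmetrizable, then $\mathrm{NASH}(\mathcal A)$ is PPAD-complete, even when $U$ and $1/\varepsilon$ are polynomially bounded in the size of the network.*

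*Both lower bounds hold on acyclic networks with two commodities and paths of at most five edges.*

**Proof:** Lemma 3.1 gives the upper bounds. For (ii), apply Lemmas 4.9 and 4.7 to the symmetric instances of Corollary 4.3, giving every variable type $\theta^*$. For (iii), apply Lemmas 4.10 and 4.7 to the general instances of that corollary. The reductions are bounded, so in this case $U$ and $1/\varepsilon$ remain polynomial. $\square$

**Corollary 4.12.** *Let $N=2$ and let every class be symmetric. Then $\mathrm{NASH}(\mathcal A)$ is solvable in polynomial time if all classes are positive semidefinite, and it is CLS-complete otherwise.*

**Proof:** Use $w=\mathbf1$, Remark 2.1, and Theorem 4.11. $\square$

### 4.4 Example: Routing Game with Platooning Incentives

The matrix (1) has determinant $-\xi\nu$ and satisfies $A_{21}/A_{12}=1-\mu/\xi$. Consider a catalogue of such matrices in which some class has $\nu>0$, however small. By Remark 2.1 and Theorem 4.11, the problem is CLS-complete if $\mu/\xi$ is the same for all classes. It is PPAD-complete otherwise.

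## 5 Imposing Tolls

### 5.1 Definition and Results

Let $N=2$. An *affine type-independent toll scheme* assigns a vector $\tau_A\in\mathbb Q^2$ to each class and charges every vehicle $L_e\tau_{A_e}^\top\phi_e$ on edge $e$. It replaces $A$ by $A+\mathbf1\tau_A^\top$. We require the tolled catalogue to satisfy Assumption 2.1.

Call the scheme *symmetrizing* if every tolled class is symmetric. For affine tolls, this is the condition of [1, Proposition 5.3] for an exact potential. Define

$$\Delta(A)=A_{11}+A_{22}-A_{12}-A_{21}.$$

**Proposition 5.1.** *If $\Delta(A)<0$ for some class, then the equilibrium problem is CLS-complete under every symmetrizing scheme. If $\Delta(A)>0$ for every class, then some symmetrizing scheme makes it solvable in polynomial time.*

**Proof:** Type-independent tolls leave $\Delta$ unchanged. A symmetric matrix with $\Delta<0$ has a negative quadratic form at $(1,-1)$, so Corollary 4.12 gives the first claim. For the second, take $\tau_A=(\sigma+A_{12},\sigma+A_{21})$ with $\sigma\ge0$. The tolled class is symmetric, and its determinant is affine in $\sigma$ with slope $\Delta(A)$. For large $\sigma$, all tolled classes are positive definite. $\square$

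Symmetrizing tolls can therefore create hardness. Take the single class

$$A=\begin{bmatrix}2&4\\1&2\end{bmatrix},$$

in which type 1 values time twice as highly and type 2 causes twice as much congestion. It is monotone with $w=(1,4)$, so the untolled problem is solvable in polynomial time. Since $\Delta(A)=-1$, every symmetrizing scheme makes the problem CLS-complete.

### 5.2 Example: Routing Game with Platooning Incentives

For (1), we have $\Delta(A)=-\nu$. If some class has a positive platooning benefit, every symmetrizing scheme thus leaves a CLS-complete problem.

A different type-independent toll succeeds when $\mu>0$ in every class. For a large rational $t$, common to all classes, take $\tau_A=(0,\,t(\xi-\mu)-\xi)$. The tolled class is

$$\begin{bmatrix}\xi&t(\xi-\mu)\\ \xi-\mu&t(\xi-\mu)-\mu-\nu\end{bmatrix}.$$

The weights $(1,t)$ make it symmetric, and its determinant $t\mu(\xi-\mu)-\xi(\mu+\nu)$ is positive for large $t$. This nonnegative toll gives a convex weighted potential, so the tolled problem is solvable in polynomial time. We make no claim about its effect on social cost.

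## 6 Numerical Example

Take the platooning classes with $(\xi,\mu,\nu)=(4,1,1)$ and $(4,2,1)$:

$$A=\begin{bmatrix}4&4\\3&2\end{bmatrix},\qquad A'=\begin{bmatrix}4&4\\2&1\end{bmatrix}.$$

For $z=(3,-4)$, we have $z\circ Az=(-12,-4)$. Therefore

$$C=\operatorname{diag}(z)A\operatorname{diag}(z)+\operatorname{diag}(12,4)=\begin{bmatrix}48&-48\\-36&36\end{bmatrix}$$

is a coupler with weights $(1,4/3)$, and $C-12e_1e_1^\top$ is realizable. The walk car–truck–car, through $A$ and then $A'$, gives a relay and its asymmetric Schur complement:

$$\begin{bmatrix}4&4&0\\3&10&2\\0&4&4\end{bmatrix},\qquad E=\begin{bmatrix}2.8&-0.8\\-1.2&3.2\end{bmatrix}.$$

Type-independent tolls move this catalogue through all three cases of Theorem 4.11.

| $\tau_A$ | $\tau_{A'}$ | Tolled catalogue | Complexity |
|---|---|---|---|
| $(0,0)$ | $(0,0)$ | neither monotone nor symmetrizable | PPAD-complete |
| $(1,0)$ | $(2,0)$ | symmetric, not monotone | CLS-complete |
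| $(0,8)$ | $(0,4)$ | monotone with $w=(1,4)$ | polynomial time |

## 7 Conclusions

We classified the equilibrium problem for affine heterogeneous routing games over every finite catalogue of nonnegative rational slope matrices with positive diagonals. Rescaled monotonicity marks the boundary between the polynomial-time and hard cases. The rescaled potential condition marks the boundary between CLS-completeness and PPAD-completeness. Tolls intended to make equilibria easy to compute to high accuracy should therefore aim at monotonicity.

Our proofs do not cover networks with one commodity, classes with zero diagonal or negative off-diagonal entries, or models in which the constant terms are tied to the edge lengths.

## A Proof of Lemma 4.5

Fix $i$. Write $C=C_i$, $u=u^i$, and $d=y^i-z_i\mathbf1$, and let $\tilde g=KCy^i+h^i(y)$. Then $d_1=0$ and $Cy^i=Cd$. Taking $t=z_i$ in the definition of regret gives $d_a\tilde g_a\le\varepsilon'$ for every $a$. Hence

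$$Kd_a(Cd)_a\le\varepsilon'+2H\le3H,$$

and so $\|d\|\le\eta:=\sqrt{3H/(\kappa K)}$. The same bound holds for every $i$.

Put $\omega=\mathbf1^\top u$ and $p=u^\top h^i(y)$. Then $|p|\le\omega H$, and $p=u^\top\tilde g$ because $u^\top C=0$.

If $1+z_i<2\eta$, then $(1+z_i)[p]_+\le2\omega H\eta$. Otherwise, $1+z_i\le2(1+y_a^i)$ for every $a$, and

$$(1+z_i)[p]_+\le2\sum_au_a(1+y_a^i)[\tilde g_a]_+\le2\omega\varepsilon'.$$

The same reasoning bounds $(1-z_i)[-p]_+$. Therefore $r(p,z_i)\le4\omega(\varepsilon'+H\eta)$.

An affine function bounded by $H$ on the box is $H$-Lipschitz in the maximum norm. Replacing each $y^j$ by $z_j\mathbf1$ thus gives $|p-g_i(z)|\le\omega H\eta$. Since regret is $2$-Lipschitz in the incentive,

$$r(g_i(z),z_i)\le\omega(4\varepsilon'+6H\eta).$$

Summing over $i$ proves the lemma. $\square$
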